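# Second-Order Privacy via Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tople, Sharma and Nori stated that, under equal Laplace noise, the privacy loss $\epsilon_c$ of a causal model is at most the loss $\epsilon_a$ of an associational model. We replace this comparison by sharp quantitative ones. Suppose that the secret is an intervention on the features of a record, and that labels are drawn from the invariant causal mechanism. For smooth, possibly non-convex risk minimization on $n$ samples, we prove $\epsilon_c=O(\epsilon_a^2+\epsilon_a/\sqrt n)$, and we show that both terms are necessary. At equal accuracy, every associational algorithm leaks $\Omega(\sqrt n)$ times more than the causal one. For worst-case labels, as in standard differential privacy, we show that the original inequality needs a further hypothesis, and we give one that works at every sample size. For linear predictors with $k$ causal features out of $d$, we improve it to $\epsilon_c\le\sqrt{k/d}\,\epsilon_a$, with an optimal constant.

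## 1 Introduction

Models trained on medical or financial records can disclose facts about those records. A *membership inference* attack decides whether a patient or a hospital contributed to the training set (Shokri et al., 2017; Hartmann et al., 2023). An *attribute inference* attack recovers a feature of a contributor (Yeom et al., 2018). A common defense adds noise to the trained parameters (Chaudhuri et al., 2011). Since noise costs accuracy, it matters which models obtain the most privacy from a given amount of it.

Tople et al. (2020) proposed models that predict the outcome $Y$ from its causal parents $X_C$ alone. Their main theorem (Theorem 3 there) states that $\epsilon_c\le\epsilon_a$ for strongly convex Lipschitz losses, large samples and equal Laplace noise. Chandrasekaran et al. (2021) state the same inequality for generative models. Neither statement gives a gap between the two losses.

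**Our Approach.** In the setting of Tople et al., a neighboring dataset contains a new record with arbitrary features and a label drawn from the invariant law $P(Y\mid X_C)$. Their privacy loss then maximizes over the realized labels. This maximum retains only the support of $P(Y\mid X_C)$, so it discards most of the causal assumption. We study both their loss and the *interventional* loss, in which the labels remain random. The interventional notion is weaker. It hides how the features of a record were set and which population the record came from, but it does not cover an adversary who knows the realized labels.

Under every intervention on the features, the influence of a record on a causal model has mean zero. We prove that, as a result, **the first-order term of the causal privacy loss vanishes, while that of the associational loss does not**. At a fixed noise level, $\epsilon_a$ has order $1/n$ and $\epsilon_c=O(n^{-3/2})$. The guarantee is pure: it holds at every output, with no failure probability.

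Our contributions are the following.

- For the interventional loss, $\epsilon_c\le C(\epsilon_a^2+\epsilon_a/\sqrt n)$, and this rate is optimal (Theorem 3, Proposition 1). We assume smoothness and a non-degenerate optimum. We do not assume convexity, symmetry or a triangle inequality.
- A factor $\sqrt n$ separates the causal mechanism from *every* equally accurate associational algorithm (Theorem 4). The causal mechanism also hides a site of $o(n)$ records, while its associational counterpart exposes a site of $\omega(\sqrt n)$ records (Theorem 6).
- For standard differential privacy, the original inequality can fail by any factor (Proposition 2). We restore it at every sample size under a structural condition, and we gain the optimal factor $\sqrt{k/d}$ for linear predictors (Theorem 5).

## 2 Invariance Property of Causal Models

### 2.1 Background: Causal and Associational Learners

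A record is $Z=(X_C,X_A,Y)$, where $X_C$ are the parents of $Y$ in a structural causal graph and $X_A$ are the other features. Let $P$ be the training distribution. A law $Q$ is *admissible* if $Q(Y\mid X_C)=P(Y\mid X_C)$ and the law of $X_C$ under $Q$ is absolutely continuous with respect to its law under $P$. We fix any set $\mathcal Q$ of admissible laws that contains $P$.

A *learner* is given by a compact convex set $\Omega\subset\mathbb R^p$ and a measurable loss $\ell(\theta,z)$. On a dataset $S$ it returns a global minimizer $\mathcal F(S)\in\Omega$ of the empirical loss, with ties broken in any measurable way. The released model is
$$\hat{\mathcal F}(S)=\mathcal F(S)+\xi,$$
where the coordinates of $\xi$ are independent Laplace variables of scale $b$.

The learner $(\Omega_c,\ell_c)$ is *causal* if $\ell_c$ ignores $X_A$ and a single $\theta_c\in\Omega_c$ minimizes $\mathbb E[\ell_c(\theta,Z)\mid X_C=x]$ for every $x$. The second requirement is the assumption $f\in\mathcal H_C$ of Tople et al. The *associational* learner $(\Omega_a,\ell_a)$ may use all features. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

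### 2.2 Influence under New Distributions

A dataset consists of a *target* record $Z_0$ and $n$ other records $Z_i\sim P_i$, all independent. We call $(P_1,\dots,P_n)$ the *background*, and write $P^n$ when every $P_i$ equals $P$. Let $R(\theta)=\frac1n\sum_{i=1}^n\mathbb E\,\ell(\theta,Z_i)$.

**Definition 1 (Regularity).** A learner is *regular* on a background, with constant $K\ge1$, if the following hold.

- **(R1)** The diameter of $\Omega$ is at most $K$. For every $z$, the function $\ell(\cdot,z)$, its gradient and its Hessian are bounded by $K$ on $\Omega$, and the Hessian is $K$-Lipschitz.
- **(R2)** There is a point $\theta^*$ such that $\Omega$ contains the ball of radius $1/K$ around it, and $R(\theta)-R(\theta^*)\ge\|\theta-\theta^*\|^2/(2K)$ on $\Omega$.

On $P^n$, given (R1), condition (R2) holds for some $K$ exactly when the risk has a unique minimizer, which is interior and has a positive definite Hessian. Linear and logistic regression with bounded data, non-collinear features and an interior optimum are regular.

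**Definition 2 (Influence).** For a regular learner, let $H=\nabla^2R(\theta^*)$, so that $H\succeq I/K$. The *influence function* (Hampel, 1974) is $\psi(z)=-H^{-1}\nabla\ell(\theta^*,z)$. Put
$$\kappa=\sup_{Q,Q'\in\mathcal Q}\|\mathbb E_Q\psi-\mathbb E_{Q'}\psi\|_1,\qquad v_j=\frac1n\sum_{i=1}^n\operatorname{Var}\psi_j(Z_i).$$

We will also use a condition which says that the background fluctuates in each coordinate that the target can move.

- **(R3)** $\mathbb E_Q|\psi_j|\le Kv_j$ for all $j$ and all $Q\in\mathcal Q$.

**Definition 3 (Non-invariance).** Let the associational learner be regular on $P^n$, with risk minimizer $\theta_a$. It is *non-invariant* if $\mathbb E_Q\nabla\ell_a(\theta_a,Z)\ne0$ for some $Q\in\mathcal Q$. We call such a $Q$ a *witness*.

For convex losses, non-invariance says that the best associational model for $P$ is not best for some shifted distribution. This is the situation that Tople et al. consider. In colored MNIST, for example, the best weight on color changes when the coloring rule changes, whereas the best predictor from shape does not.

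**Theorem 1.**

1. *If the causal learner is regular on a background of admissible laws, then $\theta^*=\theta_c$ and $\mathbb E_Q\psi=0$ for every admissible $Q$. Hence $\kappa_c=0$. On $P^n$, (R3) also holds after enlarging $K$, independently of $n$ and $\mathcal Q$.*
2. *A non-invariant associational learner has $\kappa_a>0$ on $P^n$.*
3. *Let $\mathcal Q$ contain all admissible laws, and let the associational learner be regular on $P^n$. It is non-invariant whenever, for some values $a,a'$ of $X_A$, the vector*
$$D=\nabla\ell_a(\theta_a,(X_C,a,Y))-\nabla\ell_a(\theta_a,(X_C,a',Y))$$
*is nonzero with positive probability under $P$.*

*Proof.* (1) The point $\theta_c$ minimizes the risk under every admissible law. It therefore minimizes $R$, and (R2) gives $\theta^*=\theta_c$. This point is interior, so $\mathbb E_Q\nabla\ell_c(\theta_c,Z)=0$ for every admissible $Q$.

On $P^n$, neither $\psi$ nor $v_j$ depends on $n$. If $v_j>0$, then (R3) holds for large $K$ because $\psi$ is bounded. If $v_j=0$, then $\psi_j=0$ almost surely under $P$. The same is true under $Q$, because $\psi_j$ is a function of $(X_C,Y)$, whose law under $Q$ is absolutely continuous with respect to its law under $P$.

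(2) We have $\mathbb E_P\psi=0$, and $\mathbb E_Q\psi\neq0$ for a witness $Q$.

(3) After exchanging $a$ and $a'$ if necessary, some coordinate $D_j$ is positive with positive probability. Keep the law of $(X_C,Y)$. Let $Q$ set $X_A=a$ when $D_j>0$ and $X_A=a'$ otherwise, and let $Q'$ always set $X_A=a'$. Their mean gradients differ by $\mathbb E\max(D_j,0)>0$ in coordinate $j$, so one of them is a witness. ∎

## 3 Main Result: Second-Order Privacy with Causality

### 3.1 Privacy Guarantees under Interventions

**Definition 4 (Interventional Privacy Loss).** Fix a background and the position of the target in the dataset. The *interventional loss* of a randomized algorithm $\mathcal M$ is the least $\epsilon$ such that
$$\Pr_{Z_0\sim Q}(\mathcal M\in O)\le e^\epsilon\Pr_{Z_0\sim Q'}(\mathcal M\in O)$$
for all $Q,Q'\in\mathcal Q$ and all events $O$. The probabilities are over the records and the algorithm.

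This is the differential privacy inequality for a database of interventions, from which the records are then generated. It is an instance of Pufferfish privacy (Kifer & Machanavajjhala, 2014). The two probabilities differ by at most $1-e^{-\epsilon}\le\epsilon$, a fact we use repeatedly. Throughout, we write
$$\eta=\frac1{nb},\qquad r=\eta+\frac1{\sqrt n}.$$
We first determine the interventional loss of any regular learner to first order.

**Theorem 2.** *There are $C,r_0>0$, depending only on $K$ and $p$, with the following property. If (R1) and (R2) hold and $r\le r_0$, then the interventional loss $\epsilon$ of $\hat{\mathcal F}$ satisfies*
$$\kappa\eta-C\eta r\le\epsilon\le C\eta.$$
*If (R3) also holds, then $|\epsilon-\kappa\eta|\le C\eta r$.*

*Proof Sketch.* A target $z$ moves the minimizer by about $\psi(z)/n$. This changes the logarithm of the Laplace density by about $\eta\langle\sigma,\psi(z)\rangle$, where $\sigma$ is a sign vector. Averaging over $z$ gives the term $\kappa\eta$.

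Two difficulties remain. First, conditioning on an unlikely output tilts the law of all other records. We show that the minimizer stays within $O(r)$ of $\theta^*$ on average under every such tilt. Second, the Laplace density has a corner, where the linear approximation makes a first-order error. An exchangeable-pair identity shows that the corner has tilted probability $O(r)$ in each coordinate that fluctuates. The complete proof is in Suppl. Section A.

Our main result follows.

**Theorem 3.** *Let both learners be regular on $P^n$, and let the associational learner be non-invariant. Add Laplace noise of the same scale $b$ to both. There are $C,r_0>0$, independent of $n$ and $b$, such that for $r\le r_0$ the interventional losses satisfy $\eta/C\le\epsilon_a\le C\eta$ and $\epsilon_c\le C\eta r$, and*
$$\epsilon_c\le C\left(\epsilon_a^2+\frac{\epsilon_a}{\sqrt n}\right).$$

*Proof.* By Theorem 1, the causal learner has $\kappa_c=0$ and satisfies (R3). Theorem 2 then gives $\epsilon_c\le C(\eta^2+\eta/\sqrt n)$. For the associational learner, $\kappa_a>0$ does not depend on $n$ or $b$. Once $r_0$ is small enough, Theorem 2 gives $\kappa_a\eta/2\le\epsilon_a\le C\eta$. Substitute $\eta\le2\epsilon_a/\kappa_a$ in the first bound and enlarge $C$. ∎

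For fixed $b$, the condition $r\le r_0$ only asks that $n$ be large. The theorem also covers noise as small as a sufficiently large constant times $1/n$.

The causal bound extends to records from different populations. We say that *labels are noisy* if $\operatorname{Cov}_P\nabla\ell_c(\theta_c,Z)$ is positive definite.

**Lemma 1.** *Let the causal learner be regular on $P^n$. In each case below, (R1)–(R3) hold with a single constant, independent of $n$, on all the stated backgrounds of admissible laws. Hence $\epsilon_c\le C\eta r$ for $r\le r_0$, uniformly over these backgrounds and over $\mathcal Q$.*

1. *Labels are noisy, and the background satisfies $\frac1n\sum_iP_i\ge P/2$ as measures.*
2. *The background is arbitrary, every $\ell_c(\cdot,z)$ is $\lambda$-strongly convex, and $\operatorname{Cov}(\nabla\ell_c(\theta_c,Z)\mid X_C=x)\succeq\nu I$ for all $x$, where $\lambda,\nu>0$.*

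In the second case the guarantee is worst-case over the interventions on all records.

We next show that no associational algorithm can close the gap. Let $Q$ be a witness and put $P_t=(1-t)P+tQ$ for $t\in[0,1/2]$. For a given learner, fix a minimizer $\theta(t)$ of its risk under $P_t$. An algorithm is *$\alpha$-accurate* for that learner if, for every $t$, its output on $n+1$ samples from $P_t$ is within distance $\alpha$ of $\theta(t)$ with probability at least $2/3$. Let $\epsilon^{\max}$ be the supremum of its interventional loss over target positions and over backgrounds whose entries are such mixtures.

**Theorem 4.** *Assume the conditions of Theorem 3 and noisy labels. There is a constant $C$ such that the following hold whenever $C/\sqrt n\le\alpha\le1/C$.*

1. *For a suitable $b$, the mechanism $\hat{\mathcal F}_c$ is $\alpha$-accurate for the causal learner and has $\epsilon^{\max}\le C/(n^{3/2}\alpha)$.*
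2. *Every algorithm that is $\alpha$-accurate for the associational learner has $\epsilon^{\max}\ge1/(Cn\alpha)$.*

At the parametric accuracy $\alpha\asymp n^{-1/2}$, the two losses are $O(1/n)$ and $\Omega(1/\sqrt n)$. Lemma 1 and Theorem 4 are proved in Suppl. Section B.

### 3.2 Standard Differential Privacy Guarantees

We now use the definition of Tople et al., in which all labels are worst-case. In this subsection a learner is any deterministic map from datasets of size $N$ to parameter vectors, and $\mathcal F_c$ ignores $X_A$.

**Definition 5 (Standard Privacy Loss).** The *sensitivity* of $\mathcal F$ is $\Delta=\sup\|\mathcal F(S)-\mathcal F(S')\|_1$, over datasets that differ in one record. The least $\epsilon$ for which $\hat{\mathcal F}$ is $\epsilon$-differentially private is $\epsilon^{\rm DP}=\Delta/b$ (see Dwork & Roth, 2014).

**Theorem 5.** *The following hold for every $N\ge1$ and $b>0$.*

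1. *Suppose that $X_A$ can be set to a value $a_0$ in any record. Suppose also that $\mathcal F_c(S)$ is a fixed sub-vector of $\mathcal F_a(S)$ whenever $X_A=a_0$ throughout $S$. Then $\epsilon_c^{\rm DP}\le\epsilon_a^{\rm DP}$.*
2. *Let records range over the product of the unit ball of $\mathbb R^d$ and a label set, and let $X_C$ be the first $k$ features. Suppose that $\mathcal F_a(US)=U\mathcal F_c(S)$ for every dataset $S$ with features in the unit ball of $\mathbb R^k$ and every $d\times k$ matrix $U$ with orthonormal columns, acting on the features. Then*
$$\epsilon_c^{\rm DP}\le\sqrt{k/d}\;\epsilon_a^{\rm DP}.$$
*For every $k\le d$ and every $N$, some pair of support vector machines attains equality.*

Part 1 applies, with $a_0=0$, to fully connected networks trained by gradient descent from a fixed initialization that agrees on the shared weights. Indeed, the shared weights then follow the same trajectory in both networks. Part 2 applies to the minimizer of
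$$\frac1N\sum_{i}\varphi(\langle\theta,x_i\rangle,y_i)+\frac\lambda2\|\theta\|^2\tag{1}$$
for every $\lambda>0$ and every real-valued $\varphi$ that is convex in its first argument. The proofs are in Suppl. Section C. The equality case shows that a gap growing with the sample size, as in Theorem 3, is impossible in general for the standard loss.

### 3.3 Robustness to Membership Attacks

Following Hartmann et al. (2023), consider an adversary who asks whether a site with distribution $Q$ took part in training.

**Definition 6 (Site Membership Advantage).** Under hypothesis $0$, all $n+1$ records have law $P$. Under hypothesis $1$, a fixed set of $m$ records has law $Q$ instead. The advantage is
$$\mathrm{Adv}(\hat{\mathcal F},Q,m)=\sup_{\mathcal A}\big[\Pr\nolimits_1(\mathcal A=1)-\Pr\nolimits_0(\mathcal A=1)\big],$$
where the adversary $\mathcal A$ sees the released parameters and knows $P$, $Q$ and $m$.

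**Theorem 6.** *Assume the conditions of Theorem 3 and noisy labels. Let $b=n^{-1/2}$, let $n$ be large, and let $1\le m\le n/2$. Then $\mathrm{Adv}(\hat{\mathcal F}_c,Q,m)\le Cm/n$ for every admissible $Q$. In contrast, $\mathrm{Adv}(\hat{\mathcal F}_a,Q,m)\ge1-C_Q\,n/m^2$ for every witness $Q$. The constants do not depend on $n$ or $m$.*

For $\sqrt n\ll m\ll n$, the causal advantage therefore tends to $0$ while the associational advantage tends to $1$. The proof is in Suppl. Section D.

### 3.4 Robustness to Attribute Inference Attacks

The attribute inference theorem of Tople et al. concerns non-causal features, which the causal model never reads. Theorem 3 protects the causal features of a training record as well.

**Corollary 1.** *Under the conditions of Theorem 3, let $Z_0\sim P$. Let $V$ be a non-degenerate binary function of its features that is independent of $Y$ given $X_C$. Every adversary who observes only $\hat{\mathcal F}_c$ satisfies*
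$$\Pr(\mathcal A=1\mid V=1)-\Pr(\mathcal A=1\mid V=0)\le C\eta r.$$

*Proof.* The laws of $Z_0$ given $V=0$ and given $V=1$ are admissible. Apply the bound on $\epsilon_c$ with $\mathcal Q$ equal to the set of all admissible laws. ∎

The independence condition holds for every function of the non-descendants of $Y$, including its parents.

### 3.5 Robustness to a Learned Causal Structure

The parents may have to be selected from the same private data. A reliable selection rule needs no noise of its own.

**Corollary 2.** *Let $\tilde{\mathcal F}$ take values in a set of $\ell_1$-diameter $D$ that contains $\Omega_c\times\{0\}$. Suppose that, for every target law in $\mathcal Q$, it equals $(\mathcal F_c,0)$ except with probability at most $q$. After adding Laplace noise of scale $b$, its interventional loss is at most $\epsilon_c+2q(e^{D/b}-1)$.*

*Proof.* Padding with zeros does not change $\epsilon_c$. Fix an output, and let $g_0>0$ be the infimum of the Laplace density at that output over centers in the set. The supremum is at most $e^{D/b}g_0$. For each target law, the output densities of the two mechanisms are both at least $g_0$ and differ by at most $q(e^{D/b}-1)g_0$. Their logarithms thus differ by at most $q(e^{D/b}-1)$. Apply this to both target laws in Definition 4. ∎

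If $q\le e^{-\zeta n}$ for some $\zeta>0$ and $\eta\le\zeta/(2D)$, the extra term is at most $2Dn\eta e^{-\zeta n/2}=O(\eta/\sqrt n)$. The rate in Theorem 3 is then unchanged.

## 4 Evaluation on Exactly Solvable Models

### 4.1 Results for the Interventional Loss

**Proposition 1.** *There are learners that satisfy the conditions of Theorem 3 and have $\epsilon_c=\Theta(\epsilon_a^2+\epsilon_a/\sqrt n)$, uniformly for $r\le r_0$.*

*Proof.* Let $X_C$ be uniform on $\{0,1\}$, and let $T$ and $X_A$ be uniform on $\{\pm1\}$, all independent. Put $Y=X_CT$, and let $\mathcal Q$ contain all admissible laws. Use the squared loss, with causal prediction $u$ and associational prediction $u+vx_A$, where $u,v\in[-1,1]$. Both learners are regular with optimum $0$. The law with $X_C=1$ and $X_A=Y$ is a witness.

The causal learner returns $(J+Y_0)/(n+1)$, where $J=\sum_{i=1}^nY_i$. Put $\beta=1/((n+1)b)\in[\eta/2,\eta]$. Let $\Lambda(o)$ be the output density when the target has $X_C=1$, divided by the density when it has $X_C=0$. The estimate never exceeds $1$, so $\Lambda(1)=\cosh\beta$.

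For an integer $j$, the mean $\mathbb E e^{-\beta|j+T|}$ equals $e^{-\beta|j|}\cosh\beta$ if $j\ne0$, and $\cosh\beta-\sinh\beta$ if $j=0$. Hence
$$\Lambda(0)=\cosh\beta-\omega\sinh\beta,\qquad
\omega=\frac{\Pr(J=0)}{\mathbb Ee^{-\beta|J|}}\ge4^{-n}\binom{2n}{n}\ge\frac1{2\sqrt n}.$$
It follows that
$$\epsilon_c\ge\log\cosh\beta,\qquad 2\epsilon_c\ge\log\frac{\Lambda(1)}{\Lambda(0)}\ge\frac{\tanh\beta}{2\sqrt n}.$$
For $\eta\le1$, these bounds give $\epsilon_c\ge c(\eta^2+\eta/\sqrt n)$ with $c>0$ absolute. Theorem 3 supplies the upper bound and $\epsilon_a\asymp\eta$. ∎

The example also shows that (R3) cannot be removed from Theorem 2. If every background record has $X_C=0$, then $\omega=1$ and $\epsilon_c\ge\beta$, although $\kappa_c=0$.

### 4.2 Results for the Standard Loss

Tople et al. assume that the causal class is contained in the associational class and contains the optimal causal predictor. They also assume that the loss is symmetric, obeys the triangle inequality, and is strongly convex and Lipschitz in the parameters.

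**Proposition 2.** *For every $M>1$, there are learners that satisfy these hypotheses and have, at every sample size,*
$$\epsilon_c^{\rm DP}=\frac{M^2+1}{M+1}\,\epsilon_a^{\rm DP}>\epsilon_a^{\rm DP}.$$

*Proof.* Let $X_C,X_A,T$ be independent and uniform on $\{\pm1\}$, and let $Y=(X_C+T,\,T,\,0)$. The associational class is
$$h_{u,v}(x)=(x_C+u+Mv,\;Mv,\;vx_A),\qquad (u,v)\in[-1,1]^2.$$
The causal class consists of the members that ignore $x_A$, namely those with $v=0$. It contains the optimal predictor $(x_C,0,0)$.

Take $L(y,y')=\|y-y'\|^2+B_0$, where $B_0$ is the squared diameter of the set of all labels and predictions. The constant enforces the triangle inequality and changes no minimizer. The loss on a record is
$$B_0+(u+Mv-T)^2+(Mv-T)^2+v^2,$$
which is strongly convex and Lipschitz on the square. Let $\bar T$ be the sample mean of $T$. The causal minimizer is $u=\bar T$, and the associational minimizer is $(u,v)=\frac{\bar T}{M^2+1}(1,M)$. The sensitivities are therefore $\frac2N$ and $\frac2N\cdot\frac{M+1}{M^2+1}$. ∎

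One gap in the original argument is the last step in the proof of Lemma 1 of Tople et al. For large $N$, that step needs $N\ge8\rho/(\lambda\Delta_c)$, where $\rho$ and $\lambda$ are the Lipschitz and strong convexity constants. In the norm used there, $\Delta_c\le2\rho/(\lambda N)$, so no $N$ meets the requirement.

## 5 Related Work

**Causal learning and privacy.** The question and the setting are due to Tople et al. (2020), and Chandrasekaran et al. (2021) consider the generative analogue. The closest idea to ours is in Hartmann et al. (2023). They observe that covariate shift changes the variance, but not the mean, of a well-specified least-squares fit. They also show experimentally that causal learning resists site membership attacks. Theorems 3 and 6 give rates for this effect, for general smooth learners. Invariance across environments is the basis of Peters et al. (2016) and Arjovsky et al. (2019), and the vanishing mean gradient in Theorem 1 is a standard consequence of it. Tschantz et al. (2017) interpret differential privacy as a bound on the effect of an intervention.

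**Privacy with random data.** Definition 4 belongs to an existing family of definitions (Kifer & Machanavajjhala, 2014; Bassily et al., 2013; Geumlek & Chaudhuri, 2019). In particular, Ding et al. (2025) protect the law of one user's contribution to a sum. Their general bound, like that of Song et al. (2017), is a transport distance divided by the noise scale. Such a bound is first order even when the two laws have equal means. To our knowledge, the second-order guarantee for risk minimization is new.

**Techniques.** Chaudhuri & Hsu (2012) and Avella-Medina (2021) relate privacy to the largest value of the influence function, whereas Theorem 2 depends on its mean. The exchangeable-pair identity in Lemma 4 comes from Stein's method (Stein, 1986; Chatterjee, 2007). The lower bound in Theorem 4 adapts the usual contamination argument (see Barber & Duchi, 2014). Theorem 5 uses rotation invariance, which Ng (2004) used to measure the statistical cost of irrelevant features, and the sensitivity bound of Chaudhuri et al. (2011).

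## 6 Conclusion and Future Work

Causal learning removes the first-order privacy loss of an intervention on the features, and no accurate algorithm for a non-invariant associational model can do the same. With worst-case labels, the optimal general gain for linear predictors is $\sqrt{k/d}$. Our second-order bound needs a smooth loss and an isolated optimum, and its constant depends on the dimension. Extending it to overparameterized networks remains open, as does finding the best causal mechanism among all noise distributions.

---

# Supplementary Material

## A Expansion of the Privacy Loss

We prove Theorem 2. Assume (R1) and (R2). In this section, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $K$ and $p$. We decrease $r_0\le1$ finitely many times. The argument allows any tie-breaking rule, so the position of the target is immaterial.

### A.1 Effect of a Single Record

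Let $R_n=\frac1n\sum_{i=1}^n\ell(\cdot,Z_i)$, and let $\bar\theta=\mathcal F(Z_1,\dots,Z_n)$ be its minimizer. Put $w=1/(40K^4)$ and $B=4K^2$. Choose a set $\mathcal N\subset\Omega$ of at most $C$ points, containing $\theta^*$, such that every point of $\Omega$ is within distance $w$ of $\mathcal N$. Define
$$W=\frac1n+\max_{\theta\in\mathcal N}\|\nabla R_n(\theta)-\nabla R(\theta)\|+\|\nabla^2R_n(\theta^*)-H\|,\qquad G=\{W\le w\}.$$

The variable $W-1/n$ is at most a sum of $C$ absolute values of centered averages of independent bounded variables. Hoeffding's inequality and a union bound give $\Pr(W>t)\le Ce^{-cnt^2}$ for all $t\ge0$. Hence, for some $c_0>0$ depending only on $K$ and $p$,
$$\mathbb Ee^{2c_0nW^2}\le C,\qquad \mathbb EW^2\le C/n.\tag{2}$$
Off $G$ we have $W>w$, so every quantity that is $O(1)$ is also $O(W)$ there.

**Lemma 2.** *We always have $\|\bar\theta-\theta^*\|\le CW$. Let $u$ be a sum of at most two functions of the form $\pm\ell(\cdot,z)$, and let $\tilde\theta$ minimize $R_n+u/n$ over $\Omega$. On $G$,*
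$$\|\tilde\theta-\bar\theta\|\le B/n,\qquad n(\tilde\theta-\bar\theta)=-H^{-1}\nabla u(\theta^*)+O(W).$$

*Proof.* Work on $G$. The map $\nabla R-\nabla R_n$ is $2K$-Lipschitz. So the gradient of $R-R_n-u/n$ has norm at most $W+2Kw+2K/n\le5Kw$ on $\Omega$. By (R2), the optimality of $\tilde\theta$ and the convexity of $\Omega$,
$$\frac{\|\tilde\theta-\theta^*\|^2}{2K}\le R(\tilde\theta)-R(\theta^*)\le5Kw\|\tilde\theta-\theta^*\|.$$
Thus $\tilde\theta$ lies in the ball of radius $10K^2w=1/(4K^2)$ around $\theta^*$. This ball is interior to $\Omega$, so $\nabla R_n(\tilde\theta)=-\nabla u(\tilde\theta)/n$. On the ball,
$$\|\nabla^2R_n(\theta)-H\|\le W+K\|\theta-\theta^*\|\le\frac1{2K},$$
and therefore $\nabla^2R_n\succeq I/(2K)$. Since $\nabla R(\theta^*)=0$, we obtain
$$\|\tilde\theta-\theta^*\|\le2K\|\nabla R_n(\tilde\theta)-\nabla R_n(\theta^*)\|\le2K(2K/n+W)=O(W).$$
Taking $u=0$ gives the same conclusions for $\bar\theta$. This proves the first claim on $G$. Off $G$, it follows from the bound on the diameter.

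On $G$, subtracting the two stationarity equations gives
$$\tilde H(\tilde\theta-\bar\theta)=-\nabla u(\tilde\theta)/n,$$
where $\tilde H$ is the average of $\nabla^2R_n$ over the segment from $\bar\theta$ to $\tilde\theta$. The bounds $\|\tilde H^{-1}\|\le2K$ and $\|\nabla u\|\le2K$ give $\|\tilde\theta-\bar\theta\|\le B/n$. Finally, $\tilde H=H+O(W)$ and $\nabla u(\tilde\theta)=\nabla u(\theta^*)+O(W)$, which gives the expansion. ∎

### A.2 The Background Given the Output

Fix an output $o\in\mathbb R^p$, and let $g(\theta)=\exp(-\|o-\theta\|_1/b)$. Since $1/b=n\eta$,
$$|\log g(\theta)-\log g(\theta')|\le n\eta\sqrt p\,\|\theta-\theta'\|.\tag{3}$$
Let $\mu$ be the probability measure with density $g(\bar\theta)/\mathbb Eg(\bar\theta)$ with respect to the original one. Any variable independent of $(Z_1,\dots,Z_n)$ keeps its law and this independence under $\mu$. All bounds below are uniform in $o$.

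**Lemma 3.** *For $r\le r_0$,*
$$\mathbb E_\mu W\le Cr,\qquad \mathbb E_\mu\Big[\mathbf 1_{G^c}\sup_{\theta\in\Omega}\Big|\frac{g(\theta)}{g(\bar\theta)}-1\Big|\Big]\le C\eta r.$$

*Proof.* By (3) and Lemma 2, $|\log g(\bar\theta)-\log g(\theta^*)|\le Cn\eta W$. Jensen's inequality and (2) give $\mathbb Eg(\bar\theta)\ge g(\theta^*)e^{-C\eta\sqrt n}$. Hence
$$\frac{g(\bar\theta)}{\mathbb Eg(\bar\theta)}\le\exp(Cn\eta W+C\eta\sqrt n)\le\exp(c_0nW^2+C'nr^2),$$
where the last step uses the arithmetic–geometric mean inequality. By (2) and $nr^2\ge1$,
$$\mathbb E_\mu e^{c_0nW^2}\le e^{Cnr^2}.$$
Jensen's inequality now gives $\mathbb E_\mu W^2\le Cr^2$, which implies the first bound.

Markov's inequality gives $\mu(G^c)\le\exp(Cnr^2-c_0nw^2)$. By (3), the supremum in the statement is at most $Cn\eta e^{Cn\eta}$. For small $r_0$, the product of these two bounds is at most
$$Cn\eta e^{-c_0nw^2/2}\le C'\eta/\sqrt n\le C'\eta r.\qquad ∎$$

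### A.3 The Corner of the Laplace Density

Let $E_j=\{|\bar\theta_j-o_j|\le B/n\}$. On $G$, one record can move coordinate $j$ of the minimizer across $o_j$ only if $E_j$ occurs.

**Lemma 4.** *For $r\le r_0$ and every $j$, we have $v_j\,\mu(E_j)\le Cr$.*

*Proof.* Let $(Z_1',\dots,Z_n')$ be an independent copy of $(Z_1,\dots,Z_n)$. Let $\theta^i$ be the output of $\mathcal F$ on $(Z_1,\dots,Z_n)$ with $Z_i$ replaced by $Z_i'$. Define
$$D_i=\psi_j(Z_i')-\psi_j(Z_i),\qquad \bar\psi=\frac1n\sum_{i=1}^n\big(\psi_j(Z_i)-\mathbb E\psi_j(Z_i)\big).$$
Then $|D_i|\le2K^2$ and $|\bar\psi|\le KW$. Lemma 2, with $u=\ell(\cdot,Z_i')-\ell(\cdot,Z_i)$, shows that on $G$
$$\|\theta^i-\bar\theta\|\le B/n,\qquad n(\theta^i_j-\bar\theta_j)=D_i+O(W).\tag{4}$$
Let $\phi(\theta)$ be the truncation of $n(\theta_j-o_j)$ to the interval $[-2B,2B]$.

Exchanging $Z_i$ and $Z_i'$ preserves the original joint law. It also exchanges $\theta^i$ with $\bar\theta$ and changes the sign of $D_i$. Therefore
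$$\frac1n\sum_i\mathbb E\big[\big(g(\theta^i)\phi(\theta^i)-g(\bar\theta)\phi(\bar\theta)\big)D_i\big]
=-\frac2n\sum_i\mathbb E\big[g(\bar\theta)\phi(\bar\theta)D_i\big]
=2\,\mathbb E\big[g(\bar\theta)\phi(\bar\theta)\bar\psi\big].$$
Divide by $\mathbb Eg(\bar\theta)$ and rearrange:
$$\frac1n\sum_i\mathbb E_\mu\big[(\phi(\theta^i)-\phi(\bar\theta))D_i\big]
=2\,\mathbb E_\mu[\phi(\bar\theta)\bar\psi]-\frac1n\sum_i\mathbb E_\mu\Big[\Big(\frac{g(\theta^i)}{g(\bar\theta)}-1\Big)\phi(\theta^i)D_i\Big].\tag{5}$$

**Right side of (5).** The first term is $O(\mathbb E_\mu W)=O(r)$ by Lemma 3. On $G$, (3) and (4) give $g(\theta^i)/g(\bar\theta)-1=O(\eta)$. The contribution of $G^c$ to the second term is $O(\eta r)$ by Lemma 3. So the right side is $O(r)$.

**Left side of (5).** Truncation is non-decreasing and $1$-Lipschitz. Hence $\phi(\theta^i)-\phi(\bar\theta)=\alpha_i\,n(\theta_j^i-\bar\theta_j)$ for some $\alpha_i\in[0,1]$. On $G\cap E_j$ neither value is truncated, so we may take $\alpha_i=1$ there. By (4), on $G$,
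$$(\phi(\theta^i)-\phi(\bar\theta))D_i\ge\mathbf 1_{E_j}D_i^2-CW.$$
After enlarging $C$, this also holds off $G$, because $\phi$ and $D_i$ are bounded.

Under $\mu$, the record $Z_i'$ has law $P_i$ and is independent of $(Z_1,\dots,Z_n)$. So $\mathbb E_\mu[D_i^2\mid Z_1,\dots,Z_n]\ge\operatorname{Var}_{P_i}\psi_j$. The left side of (5) is therefore at least $v_j\mu(E_j)-Cr$. Comparing the two sides proves the lemma. ∎

### A.4 Proof of Theorem 2

Let $\pi_Q$ be the output density when $Z_0\sim Q$, and let $\pi_\perp$ be the density of $\bar\theta+\xi$. These densities are positive and continuous, so
$$\epsilon=\sup_{Q,Q'\in\mathcal Q}\ \sup_o\ \log\frac{\pi_Q(o)}{\pi_{Q'}(o)}.$$
With $\theta^z=\mathcal F(z,Z_1,\dots,Z_n)$,
$$\frac{\pi_Q(o)}{\pi_\perp(o)}=\int\mathbb E_\mu\Big[\frac{g(\theta^z)}{g(\bar\theta)}\Big]\,Q(dz).\tag{6}$$

**Expansion.** Put $\delta=\theta^z-\bar\theta$ and $\sigma_j=\operatorname{sign}(o_j-\bar\theta_j)$. On $G$, Lemma 2 with $u=\ell(\cdot,z)$ gives $\|\delta\|\le B/n$ and $n\delta=\psi(z)+O(W)$. Still on $G$, the quantity
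$$|o_j-\bar\theta_j|-|o_j-\bar\theta_j-\delta_j|-\sigma_j\delta_j$$
vanishes off $E_j$ and has absolute value at most $2|\delta_j|$ on $E_j$. Multiplying by $n\eta$ and summing over $j$ gives
$$\log\frac{g(\theta^z)}{g(\bar\theta)}=\eta\langle\sigma,\psi(z)\rangle+O\Big(\eta W+\eta\sum_j|\psi_j(z)|\mathbf 1_{E_j}\Big)\qquad\text{on }G.$$
This logarithm is $O(\eta)$, so it differs from $g(\theta^z)/g(\bar\theta)-1$ by $O(\eta^2)$.

Off $G$, the term $\eta\langle\sigma,\psi(z)\rangle$ is $O(\eta W)$, and Lemma 3 bounds the contribution of $g(\theta^z)/g(\bar\theta)-1$ by $C\eta r$.

Insert these estimates into (6) and use $\mathbb E_\mu W\le Cr$. The result is $1+O(\eta)$, so for small $r_0$ taking its logarithm costs a further $O(\eta^2)$. With $s(o)=\mathbb E_\mu\sigma\in[-1,1]^p$, we obtain
$$\log\frac{\pi_Q(o)}{\pi_\perp(o)}=\eta\langle s(o),\mathbb E_Q\psi\rangle+O\Big(\eta r+\eta\sum_j\mu(E_j)\,\mathbb E_Q|\psi_j|\Big).\tag{7}$$

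**Upper bounds.** The right side of (7) is $O(\eta)$, so $\epsilon\le C\eta$. Under (R3), Lemma 4 gives
$$\mu(E_j)\,\mathbb E_Q|\psi_j|\le Kv_j\mu(E_j)\le Cr.$$
The error in (7) is then $O(\eta r)$. Subtracting (7) for $Q'$ from (7) for $Q$ yields $\epsilon\le\kappa\eta+C\eta r$.

**Lower bound.** Given $Q,Q'\in\mathcal Q$, choose $s\in\{\pm1\}^p$ with
$$\langle s,\mathbb E_Q\psi-\mathbb E_{Q'}\psi\rangle=\|\mathbb E_Q\psi-\mathbb E_{Q'}\psi\|_1.$$
Take $o=ts$ with $t>B+\sup_{\theta\in\Omega}\|\theta\|$. Then $\sigma=s$ and every $E_j$ is empty. So (7) gives
$$\epsilon\ge\eta\|\mathbb E_Q\psi-\mathbb E_{Q'}\psi\|_1-C\eta r,$$
without using (R3). Taking the supremum over $Q$ and $Q'$ completes the proof. ∎

## B Other Backgrounds and Other Mechanisms

### B.1 Proof of Lemma 1

Let $K$ be the regularity constant on $P^n$, and let $\bar P=\frac1n\sum_iP_i$. Condition (R1) and the ball around $\theta_c$ do not depend on the background.

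In case 1, $\bar P=(P+P')/2$, where $P'=2\bar P-P$ is an admissible probability law. Since $\theta_c$ minimizes the risk under $P'$, condition (R2) holds with constant $2K$. In case 2, $R$ is $\lambda$-strongly convex with minimizer $\theta_c$, so (R2) holds with constant $\max(K,1/\lambda)$.

The gradient at $\theta_c$ has mean zero under every $P_i$. The average of its covariance matrices is therefore
$$\Sigma=\mathbb E_{\bar P}\big[\nabla\ell_c(\theta_c,Z)\nabla\ell_c(\theta_c,Z)^\top\big].$$
In both cases $\Sigma\succeq\nu'I$, for some $\nu'>0$ that does not depend on the background. Since $H\preceq KI$,
$$v_j=(H^{-1}\Sigma H^{-1})_{jj}\ge\nu'/K^2.$$
By (R1) and (R2), $\psi$ is bounded uniformly over these backgrounds, so (R3) holds with a single constant. Theorems 1 and 2 now give the privacy bound. ∎

### B.2 Proof of Theorem 4

**Causal Model.** Each mixture $P_t$ is admissible and satisfies $P_t\ge P/2$, so case 1 of Lemma 1 covers every background in question. In particular, $\theta(t)=\theta_c$.

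Let $b\ge n^{-1/2}$. Apply Lemma 2 and (2) with $n+1$ in place of $n$, and use $\mathbb E\|\xi\|^2=2pb^2$. This gives $\mathbb E\|\hat{\mathcal F}_c-\theta_c\|^2=O(b^2)$, uniformly in $t$. By Markov's inequality, $\hat{\mathcal F}_c$ is $C_1b$-accurate for some constant $C_1$.

Take $b=\alpha/C_1$. If the constant $C$ in the theorem is large, then $b\ge n^{-1/2}$ and $n\ge C^4$, so $r\le2/\sqrt n\le r_0$. Lemma 1 gives $\epsilon^{\max}=O(\eta r)=O(n^{-3/2}/\alpha)$.

**Associational Model.** Let $\gamma=\|\mathbb E_Q\nabla\ell_a(\theta_a,Z)\|\in(0,K]$. Take $C\ge6K^2/\gamma$ and $t=3K\alpha/\gamma$. Then $t\le1/2$ and $2\alpha<1/K$.

We claim that $\|\theta(t)-\theta_a\|>2\alpha$. Otherwise $\theta(t)$ is interior, and hence stationary for the risk under $P_t$. The gradient of this risk is $K$-Lipschitz, so its norm at $\theta_a$ would be at most $2K\alpha$. But that norm equals $t\gamma=3K\alpha$.

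Let $O$ be the event that the output is within distance $\alpha$ of $\theta_a$. By accuracy, $O$ has probability at least $2/3$ when all records have law $P$, and at most $1/3$ when all have law $P_t$. Change the laws from $P$ to $P_t$ one record at a time. Some step changes the probability of $O$ by at least $1/(3(n+1))$. Take that record as the target and the others as the background.

The probability of $O$ is affine in the law of the target. Changing this law from $P$ to $Q$ therefore changes the probability by at least
$$\frac1{3(n+1)t}=\frac{\gamma}{9K(n+1)\alpha}.$$
The interventional loss is at least this difference. ∎

## C Sensitivity under Worst-Case Labels

We prove Theorem 5.

**Part 1.** Given neighboring datasets, set $X_A=a_0$ throughout both. The new datasets differ in at most one record, and their causal outputs are unchanged. The difference of the causal outputs is now a sub-vector of the difference of the associational outputs. Hence $\Delta_c\le\Delta_a$.

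**Part 2.** Let $S,S'$ be neighbors with features in the unit ball of $\mathbb R^k$, and put $\delta=\mathcal F_c(S)-\mathcal F_c(S')$. Choose $U$ with orthonormal columns such that $U\delta=\|\delta\|(1,\dots,1)/\sqrt d$. Then $US$ and $US'$ are neighbors with features in the unit ball of $\mathbb R^d$. Thus
$$\Delta_a\ge\|U\delta\|_1=\sqrt d\,\|\delta\|\ge\sqrt{d/k}\,\|\delta\|_1.$$
Taking the supremum proves the inequality.

**The objective (1).** Its minimizer is unique by strong convexity. On $US$, a component of $\theta$ orthogonal to the range of $U$ changes no prediction and increases the penalty. The objective on $US$ at $U\theta'$ equals the objective on $S$ at $\theta'$. Hence $\mathcal F_a(US)=U\mathcal F_c(S)$.

**Equality.** Take $\varphi(t,y)=\max(0,1-yt)$, labels $\pm1$ and $\lambda N\ge1$, in dimension $p$. Let $\theta,\theta'$ be the minimizers on two neighbors. The two objectives differ by a $(2/N)$-Lipschitz function. Adding their strong convexity inequalities gives
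$$\lambda\|\theta-\theta'\|^2\le\frac2N\|\theta-\theta'\|.$$
So $\Delta\le2\sqrt p/(\lambda N)$.

For the converse, give $N-1$ records the feature vector $0$. Give the last record the features $x=(1,\dots,1)/\sqrt p$ and the label $\pm1$. The two minimizers are $\pm x/(\lambda N)$. Hence $\Delta=2\sqrt p/(\lambda N)$, and $\Delta_c/\Delta_a=\sqrt{k/d}$. ∎

## D Advantage of a Site Membership Adversary

We prove Theorem 6. Here $\eta=n^{-1/2}$ and $r=2n^{-1/2}$. Put $N=n+1$.

**Causal Model.** Change the laws of the $m$ records from $P$ to $Q$ one at a time. At each step, at least half of the background records have law $P$, so case 1 of Lemma 1 applies. Each step changes the probability of any event by $O(\eta r)=O(1/n)$. Summing over the $m$ steps gives the bound.

**Associational Model.** Let $\gamma=\|\mathbb E_Q\nabla\ell_a(\theta_a,Z)\|\in(0,K]$ and $\tau=\gamma m/(2K^2N)$, so that $\tau<1/K$. The adversary answers $1$ when $\|\hat{\mathcal F}_a-\theta_a\|>\tau/2$.

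Under hypothesis $0$, Lemma 2 and (2) give $\mathbb E\|\hat{\mathcal F}_a-\theta_a\|^2=O(1/n)$. By Markov's inequality, the adversary errs with probability $O(n/(\gamma m)^2)$.

Under hypothesis $1$, let $\Gamma=\frac1N\sum_{i=0}^n\nabla\ell_a(\theta_a,Z_i)$. Then
$$\|\mathbb E\Gamma\|=\gamma m/N,\qquad \mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le K^2/N.$$
If $\|\mathcal F_a-\theta_a\|\le\tau$, then $\mathcal F_a$ is interior and stationary for the empirical loss, so $\|\Gamma\|\le K\tau\le\gamma m/(2N)$. By Chebyshev's inequality, this has probability at most $4K^2N/(\gamma m)^2$. If instead $\|\mathcal F_a-\theta_a\|>\tau$, an error requires $\|\xi\|\ge\tau/2$, which has probability $O(n/(\gamma m)^2)$.

The advantage of this adversary is one minus the sum of its two error probabilities, and so is at least $1-C_Q\,n/m^2$. ∎
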